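# Clipped Likelihood Ratios Are Nearly Optimal for Strategically Selected Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal must decide whether $n$ samples came from a good or a bad distribution. She sees only $m$ of them, chosen by an agent who wants her to accept. Zhang, Cheng and Conitzer described the optimal policies for $m=1$ and $m=n$, and left the cases in between open. We determine the optimal error for every pair of distributions and every $m\le n$, up to a factor polylogarithmic in the inverse error. This factor has no further dependence on $m$, $n$ or the distributions. The characterization uses clipped likelihood ratio tests, covers the whole tradeoff between the two kinds of error, and is attained by a deterministic policy.

## 1. Introduction

Evidence often reaches a decision maker through someone with a stake in the decision. Suppose a supplier has run $n$ signed tests of a product, and a buyer has time to examine $m$ of them. The supplier (the *agent*) cannot forge a test, but he decides which ones to show. The buyer (the *principal*) announces in advance which reports she will accept. She would like to accept a good product and reject a bad one.

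Zhang et al. (2019) introduced this model. For a good distribution $g$ and a bad distribution $b$, they proved that likelihood ratio thresholds are optimal when $m=1$ or $m=n$, and that this fails for $1<m<n$. For general $m$, they gave a policy whose error as $n\to\infty$ is at most
$$\exp\left(-\tfrac12(1-r^{-1/2})^2m\right),\qquad r=\sup g/b .$$
They asked whether optimal policies for $1<m<n$ have a natural structure and whether they can be computed efficiently.

### 1.1. Our Results

We consider three questions.

1. How small can the error be for given $g,b,m,n$?
2. What takes the place of the likelihood ratio test when $1<m<n$?
3. Can the optimal error be computed?

For question (1), we define a quantity $V$ from ordinary, nonstrategic tests whose likelihood ratio is clipped from below. We prove that the least possible sum of the two error probabilities satisfies
$$V\le \mathrm{OPT}\le C\,V\ln^7(e/V),$$
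where $C$ is an absolute constant (Theorem 1). So $\ln \mathrm{OPT}\sim\ln V$ along *every* sequence of instances with vanishing error, even if $g,b,m,n$ all vary. At least one logarithmic factor is needed in this comparison (Example 1).

For question (2), we turn a short list of clipped tests into a deterministic policy. Its two error probabilities match any achievable pair up to polylogarithmic factors (Theorem 2).

For question (3), we obtain formulas for the error exponent (Corollaries 1 and 2) and a polynomial-time approximation of the optimal error (Corollary 3). An exact description of the tradeoff would solve Turán's hypergraph problem (Proposition 3).

### 1.2. Related Research

The closest work is that of Zhang et al. (2019). Di Tillio et al. (2021) ask when selecting the highest observations helps an evaluator. Fishman & Hagerty (1990) and Glazer & Rubinstein (2006) study optimal rules when a speaker can disclose only limited evidence.

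In the *approximate lower bound arguments* of Chaidos et al. (2024), a prover shows that he holds a large set, or a set of large weight, by exhibiting a few elements that pass a hash test. They obtain nearly optimal proof sizes. We borrow the idea of hashing reports, and Example 1 is a close analogue of their problem. For general distributions, the main difficulty is to decide how likely each report should be to pass.

Clipped likelihood ratios go back to the robust tests of Huber (1965). See Vallinayagam et al. (2026) for recent work on adversaries who delete samples.

Our lower bound adapts a known fact: if a monotone event is generated by sets of size at most $m$, then its probability under $p$-biased sampling, divided by $p^m$, is nonincreasing in $p$ (Friedgut et al., 2013, Theorem 2.1). Our weightings are fractional covers in the sense of Talagrand (2010). The general comparison between probabilities and fractional covers in Friedgut et al. (2013, Theorem 2.4) loses a factor exponential in $m$, which we must avoid.

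The link between Chernoff bounds and sums over subsets appears in Schmidt et al. (1995). Sharpness of Chernoff bounds for a fixed distribution is classical (Bahadur & Ranga Rao, 1960). We prove the uniform version that we need as Lemma 2.

## 2. Preliminaries

Let $g$ and $b$ be probability densities on a space $X$, with respect to a common measure. We use the same letters for the distributions. The agent holds a dataset $D=(x_1,\dots,x_n)$ of i.i.d. samples. For $I\subseteq[n]$, let $x_I$ be the multiset of samples indexed by $I$. Sums over sub-multisets always count multiplicity.

A *policy* $\Pi$ assigns an acceptance probability to each report of size $m$. The agent best responds, so a distribution $\mu$ is accepted with probability
$$p_\mu=\mathbb E_{D\sim\mu^n}\max_{|I|=m}\Pi(x_I).$$
Given losses $\lambda_g,\lambda_b>0$, let
$$\mathrm{OPT}(\lambda_g,\lambda_b)=\inf_\Pi\ \lambda_g(1-p_g)+\lambda_b\,p_b .$$

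As in Zhang et al. (2019, Section 3.2), each sample carries an irrelevant label, uniform on $(0,1)$ and independent of everything else. We split its digits into independent uniform labels $\xi_0,\xi_1,\dots$. We treat $\xi_0$ as part of the point $x$ and use it to break ties. The other labels are used only in Proposition 2.

Let $G=\{g>0\}$. Set $L=g/b\in(0,\infty]$ on $G$ and $L=0$ elsewhere. We assume $z_0:=b(G)>0$, since otherwise accepting the reports in $G$ makes no errors. Constants in $O(\cdot)$ are absolute unless indicated by a subscript.

**Definition 1.** For $\tau>0$, let
$$z(\tau)=\int\min(g/\tau,\,b),\qquad q_\tau=\frac{\min(g/\tau,\,b)}{z(\tau)} .$$
Define
$$V_\tau=\int_{X^n}\min\big(\lambda_g\,g^n,\ \lambda_b\,z(\tau)^m q_\tau^n\big),\qquad V(\lambda_g,\lambda_b)=\sup_{\tau>0}V_\tau .$$

The function $z$ is continuous and nonincreasing, with limits $z_0$ at $0$ and $0$ at infinity. Also $0<V\le\min(\lambda_g,\lambda_b)$. On $G$,
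$$g/q_\tau=z(\tau)\max(\tau,L).\tag{1}$$
Thus $V_\tau$ is the loss of a clipped likelihood ratio test that sees all $n$ samples, when false acceptances are discounted by $z(\tau)^m$.

### 2.1. Illustrative Examples

**Example 1.** Let $b=\frac1r g+(1-\frac1r)b'$, where $r>1$ and $b'(G)=0$. Then $q_\tau=g$ and $z(\tau)=1/\max(\tau,r)$, so $V(1,1)=r^{-m}$ for all $n\ge m$. For $r=4$, Theorem 1 gives error $4^{-m}\cdot O(m^7)$, whereas the earlier guarantee is $e^{-m/8}$.

Now take $m=1$. The loss of a randomized policy is an average of losses of deterministic ones. Accepting a subset of $G$ of $g$-mass $y$ gives total error $(1-y)^n+1-(1-y/r)^n$. As $n\to\infty$, its minimum tends to $\min_{x\ge0}(e^{-x}+1-e^{-x/r})$, which is asymptotic to $(\ln r)/r$ for large $r$. So $\mathrm{OPT}/V$ can be of order $\ln(1/V)$.

**Example 2.** Let $m=n$. As $\tau\to0$, the density $z(\tau)^nq_\tau^n$ increases to $b^n$ on $G^n$. Hence $V=\int\min(\lambda_gg^n,\lambda_bb^n)$, which is exactly the optimal loss with direct access to the data.

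## 3. Basic Results

### 3.1. A Lower Bound

**Proposition 1.** *Every policy satisfies $p_b\ge z(\tau)^m p_{q_\tau}$ for all $\tau>0$. Consequently $\mathrm{OPT}\ge V$.*

*Proof.* Write $z=z(\tau)$ and $q=q_\tau$. Since $zq\le b$, we have $b=zq+(1-z)b'$ for some distribution $b'$. Draw $D\sim q^n$ and fix a best report in it. Independently keep each sample with probability $z$, and otherwise replace it by a draw from $b'$. The result has law $b^n$, and the fixed report survives with probability $z^m$. This proves the first claim.

With $f(D)=\max_I\Pi(x_I)\in[0,1]$, the loss is therefore at least $\lambda_g\mathbb E_{g^n}(1-f)+\lambda_bz^m\mathbb E_{q^n}f\ge V_\tau$. ∎

### 3.2. From Weightings to Deterministic Policies

A *weighting* is a nonnegative measurable function $a$ on multisets of at most $n$ points. Write
$$a[D]=\sum_{I\subseteq[n]}a(x_I),\qquad \langle a\rangle_\mu=\mathbb E_{D\sim\mu^n}\,a[D].$$

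**Proposition 2.** *Let $a$ be supported on multisets in $G$ of size at most $m$, and suppose $g^n(a[D]<1/2)\le\delta$. For each $\alpha\in(0,1/2]$ there is a deterministic policy with*
$$1-p_g\le\delta+\alpha,\qquad p_b\le\lceil3\ln(1/\alpha)\rceil\ \mathbb E_{b^n}\sum_I z_0^{\,m-|I|}a(x_I).$$

*Proof.* For a report $R$ in $G$, let
$$\rho(R)=\sum_{R'\subseteq R}a(R')\Big/\binom{n-|R'|}{m-|R'|}.$$
Let $\rho(R)=0$ for other reports. Put $\kappa=\lceil3\ln(1/\alpha)\rceil$. Accept $R$ if, for some $\ell\in\{1,\dots,\kappa\}$, the fractional part of $\sum_{x\in R}\xi_\ell(x)$ is less than $\rho(R)$.

An index set $I$ has $\binom{n-|I|}{m-|I|}$ extensions of size $m$. Under $b$, the added samples all lie in $G$ with probability $z_0^{m-|I|}$. A union bound gives the claim about $p_b$.

Next fix $D\in G^n$ with $a[D]\ge1/2$. Then $\sum_{|I|=m}\rho(x_I)=a[D]$. For fixed $\ell$, the fractional parts are uniform and pairwise independent, because each of two distinct $m$-sets has an index outside the other. The number of passing reports thus has mean $\eta=\sum_{|I|=m}\min(1,\rho(x_I))\ge1/2$ and variance at most $\eta$. By Cauchy–Schwarz, it is positive with probability at least $\eta/(1+\eta)\ge1/3$. All $\kappa$ rounds fail with probability at most $(2/3)^\kappa\le\alpha$. ∎

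## 4. One Good and One Bad Distribution

### 4.1. The Characterization

**Theorem 1.** *There is an absolute constant $C$ such that, for all $g,b$, all $1\le m\le n$ and all $\lambda_g,\lambda_b>0$, the quantity $V=V(\lambda_g,\lambda_b)$ satisfies*
$$V\le\mathrm{OPT}(\lambda_g,\lambda_b)\le C\,V\ln^7\frac{e\max(\lambda_g,\lambda_b)}{V}.$$
*A deterministic policy achieves the upper bound.*

We derive this from a statement about target error probabilities.

**Theorem 2.** *Let $\alpha,\beta\in(0,1/2]$ and $\Lambda=\lceil\ln(1/\beta)\rceil+2$.*

1. *If some policy has $1-p_g\le\alpha$ and $p_b\le\beta$, then $V(1/\alpha,1/\beta)\le2$.*
2. *If $V(1/\alpha,1/\beta)\le2$, then some deterministic policy has*
$$1-p_g\le2\Lambda\,\alpha,\qquad p_b=O\big(\Lambda^5\ln\Lambda\,\ln(1/\alpha)\big)\,\beta .$$

*Proof of Theorem 1, given Theorem 2.* The lower bound is Proposition 1. Put $\alpha=V/\lambda_g$ and $\beta=V/\lambda_b$. If either exceeds $1/2$, then always rejecting or always accepting has loss at most $2V$. Otherwise $V(1/\alpha,1/\beta)=1$, and part 2 gives the bound. ∎

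Part 1 of Theorem 2 follows from Proposition 1. The rest of this section proves part 2.

The hypothesis says that all the clipped tests perform well. We bound the indicator of each test by a product over samples, and expand the product into weights on subsets. Only subsets of size at most $m$ can be reported, and only those of size close to $m$ earn the discount $z^m$. We therefore vary the clipping level and show that the subset size must pass through this range.

### 4.2. The Tests

For $k=1,\dots,\Lambda$, choose $\tau_k$ with $z(\tau_k)=z_k:=z_0e^{-k/m}$. These levels increase with $k$. Put
$$q_k=q_{\tau_k},\qquad H_k=\{L>\tau_k\},\qquad w_k=\ln\max(1,L/\tau_k),\qquad \pi_k=\beta/z_k^m .$$
Then $\pi_k\ge e^{-\Lambda}$, $\pi_{k+1}=e\pi_k$ and $\pi_\Lambda\ge1$. Moreover,
$$b=z_kq_k\quad\text{on }H_k.\tag{2}$$

Define $t_k$ by $(z_k\tau_k)^ne^{t_k}=\alpha z_k^m/\beta$, and let
$$U_k=\Big\{D:\sum_iw_k(x_i)\ge t_k\Big\}.$$
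By (1), a dataset in $G^n$ lies in $U_k$ exactly when $g^n/\alpha\ge z_k^mq_k^n/\beta$. The hypothesis $V(1/\alpha,1/\beta)\le2$ therefore gives
$$g^n(U_k^c)\le2\alpha,\qquad q_k^n(U_k)\le2\pi_k.\tag{3}$$

Rare samples with very large likelihood ratios need separate treatment. The rank
$$v(x)=b(L>L(x))+\xi_0(x)\,b(L=L(x))$$
is uniform under $b$. Define the *top sets* $T_k=\{x\in H_k:v(x)\le z_k/(2n)\}$ for $k<\Lambda$, and $T_\Lambda=\emptyset$. They have three properties.

- They decrease with $k$.
- No point outside $T_k$ has a larger likelihood ratio than a point inside.
- For $k<\Lambda$, we have $q_k(T_k)\le1/(2n)$, with equality unless $T_k=H_k$.

The last follows from (2), since $v\le b(H_k)$ on $H_k$ and $v\ge b(H_k)$ elsewhere.

### 4.3. Certificates

Let $\Psi=\ln(9\Lambda^3)$.

**Definition 2.** A *level-$k$ certificate* is a function given in the form
$$F(D)=c(B)\exp\Big(\sum_{i:\,x_i\notin T_k}\psi(x_i;B)\Big),\qquad B=D\cap T_k,$$
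where $c>0$, $0\le\psi\le\Psi$, and $\psi(x;B)=0$ for $x\notin H_k$. Its weighting is
$$a_F(R)=c(B)\prod_{x\in R\setminus B}\big(e^{\psi(x;B)}-1\big),\qquad B=R\cap T_k .$$

**Lemma 1.** *The weighting $a_F$ is supported on multisets in $H_k$. It satisfies $F(D)\le a_F[D]$ and $\langle a_F\rangle_{q_k}\le2\,\mathbb E_{q_k^n}F$.*

*Proof.* The support claim follows from the definition. Expanding the product shows that $F(D)$ is the sum of $a_F(x_I)$ over those $I$ containing all indices of samples in $T_k$. So $F(D)\le a_F[D]$.

Put $\phi_B=\int_{T_k^c}(e^{\psi(x;B)}-1)\,dq_k(x)\ge0$. Then
$$\langle a_F\rangle_{q_k}=\sum_j\binom nj\int_{T_k^j}c(B)(1+\phi_B)^{n-j}\,dq_k^j(B).$$
The same expression with $1-q_k(T_k)+\phi_B$ in place of $1+\phi_B$ equals $\mathbb E_{q_k^n}F$. The ratio is at most $(1-\frac1{2n})^{-n}\le2$. ∎

The next lemma says that a Chernoff bound is nearly sharp when the largest value of the summand is not too rare. Its proof is in the appendix.

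**Lemma 2.** *Let $\Lambda\ge3$, and let $N\ge0$ be an integer. Let $\mu$ be a distribution and $w:X\to[0,w^*]$ a bounded function with*
$$\mu(w=w^*)\ge\frac1{2\Lambda(N+\Lambda)}.$$
*For $t\in[-\infty,\infty)$, put $U=\{\sum_{i=1}^Nw(x_i)\ge t\}$ and $p=\mu^N(U)$. There are $c\in(0,1]$ and a function $\psi=(s'w-d)_+\le\Psi$, with $s',d\ge0$, such that*
$$c\,e^{\sum_i\psi(x_i)}\ge1\ \text{ on }U,\qquad \mathbb E_{\mu^N}\,c\,e^{\sum_i\psi(x_i)}=O(\Lambda^3)(p+e^{-\Lambda}).$$
*The choices can be made measurably in $t$.*

**Lemma 3.** *For each $k$ there is a level-$k$ certificate $F_k$, given by $c_k\le1$ and $\psi_k$, with $F_k\ge1$ on $U_k$ and $\mathbb E_{q_k^n}F_k=O(\Lambda^3\pi_k)$. We can take $c_\Lambda=1$ and $\psi_\Lambda=0$.*

*Proof.* The case $k=\Lambda$ holds because $\pi_\Lambda\ge1$. Fix $k<\Lambda$ and drop the subscript.

Let $w^*=\sup_{x\notin T}w(x)$ and $\bar w=\min(w,w^*)$. Let $\mu$ be $q$ with its density on $T$ divided by $\Lambda$, and then renormalized. The normalizing constant lies in $[1-\frac1{2n},1]$.

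If $T=H$, then $\bar w\equiv w^*=0$. Otherwise $q(T)=1/(2n)$, so $T$ contains a point with finite $w$. In this case $w^*$ is finite and $\bar w=w^*$ on $T$. In both cases $\mu(\bar w=w^*)\ge1/(2n\Lambda)$.

If $|B|\ge\Lambda$, set $c(B)=1$ and $\psi(\cdot;B)=0$. If $|B|=j<\Lambda$, take them from Lemma 2, applied to $\mu$, $\bar w$, $N=n-j$ and the threshold $t-\sum_{x\in B}w(x)$. Let $p(B)$ be the corresponding probability. Since $\bar w=w$ outside $T$, we have $F\ge1$ on $U$.

Let $J=|D\cap T|$ for $D\sim q^n$. Then
$$\mathbb E\big[2^J\mathbf 1_{J\ge\Lambda}\big]\le e^{-\Lambda}\,\mathbb E(2e)^J\le e^{e-\Lambda}.\tag{4}$$
Outside $T$ we have $q\le\mu$. Hence
$$\mathbb E_{q^n}F\le\Pr(J\ge\Lambda)+O(\Lambda^3)\sum_{j<\Lambda}\binom nj\int_{T^j}\big(p(B)+e^{-\Lambda}\big)\,dq^j(B).$$
The terms $e^{-\Lambda}$ add up to at most $2e^{-\Lambda}$, since $(1+q(T))^n\le2$. Using $\bar w\le w$ and the bound on the normalizing constant,
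$$p(B)\le2\int\mathbf 1_U(B,y)\,\Lambda^{-|y\cap T|}\,dq^{n-j}(y).$$
So the terms $p(B)$ add up to at most
$$2\,\mathbb E\big[\mathbf 1_U\,(1+1/\Lambda)^J\big]\le2e\,q^n(U)+2\,\mathbb E\big[2^J\mathbf 1_{J\ge\Lambda}\big].$$
The claim now follows from (3), (4) and $e^{-\Lambda}\le\pi$. ∎

The factors $e^{\psi_k}-1$ in these certificates have the form $\big((L/\tau')^{s'}-1\big)_+$. Outside the top set, a sample thus counts according to how far a power of its likelihood ratio exceeds a threshold.

### 4.4. Reports of Size $m$

**The construction.** Write $a_k=a_{F_k}$. For each $k<\Lambda$, we connect levels $k+1$ and $k$ in two steps.

First, we allow a subset to be padded with samples from $T_k$:
$$a_k^+(R)=\sum_{R'\subseteq R:\ R\setminus R'\text{ lies in }T_k}a_{k+1}(R').$$

Second, we interpolate. The function $F_{k+1}$ is also a level-$k$ certificate. With $B'=B\cap T_{k+1}$, it is given by $\psi_{k+1}(\cdot;B')$ and
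$$c'(B)=c_{k+1}(B')\exp\Big(\sum_{x\in B\setminus B'}\psi_{k+1}(x;B')\Big).$$
Let $Y_k(B)=-\ln c_k(B)\ge0$. For $y\ge0$, put $\theta=\min(1,y/Y_k(B))$, with $\theta=1$ if $Y_k(B)=0$. Since $\theta$ depends on the data only through $B$,
$$F_{k,y}=F_{k+1}^{1-\theta}F_k^{\theta}$$
is a level-$k$ certificate, given by $(c')^{1-\theta}c_k^\theta$ and $(1-\theta)\psi_{k+1}+\theta\psi_k$. Let $a_{k,y}$ be its weighting.

Put $M=4m(1+\Psi)$, and let $W$ be the set of integers in $[m-m/\Lambda,\,m]$. Our final weighting is $a=\sum_{k=0}^{\Lambda-1}a^{(k)}$, where
$$a^{(0)}(R)=\mathbf 1_{|R|\le m}\,a_1(R),$$
$$a^{(k)}(R)=\mathbf 1_{|R|\in W}\Big(a_k^+(R)+\frac\Lambda m\int_0^Ma_{k,y}(R)\,dy\Big)\qquad(1\le k<\Lambda).$$
It is supported on multisets in $G$ of size at most $m$.

**Lemma 4.** *If $D\in U_k$ for all $k<\Lambda$, then $a[D]\ge1/2$.*

*Proof.* Fix $D$. Write $B_k=D\cap T_k$ and $Y_k=-\ln c_k(B_k)$. Since $F_k(D)\ge1$, we can choose numbers $u_{k,i}\in[0,\psi_k(x_i;B_k)]$, for the indices with $x_i\notin T_k$, that sum to exactly $Y_k$.

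*Random subsets.* Let $I_k$ contain every $i$ with $x_i\in T_k$, and each other $i$ independently with probability $1-e^{-u_{k,i}}$. Then $I_\Lambda=\emptyset$. For any possible value $I$,
$$\Pr(I_k=I)=e^{-Y_k}\prod_{i\in I:\,x_i\notin T_k}(e^{u_{k,i}}-1)\le a_k(x_I).\tag{5}$$

For $k<\Lambda$ and $\theta\in[0,1]$, define $I_{k,\theta}$ in the same way, using $(1-\theta)u_{k+1,i}+\theta u_{k,i}$ for $x_i\notin T_k$. Thus $I_{k,1}$ has the law of $I_k$, and $I_{k,0}$ has the law of $I_{k+1}\cup\{i:x_i\in T_k\}$. We have
$$\exp\Big(-\sum_{x_i\notin T_k}u_{k+1,i}\Big)=c_{k+1}(B_{k+1})\exp\Big(\sum_{x_i\in T_k\setminus T_{k+1}}u_{k+1,i}\Big)\le c'(B_k).$$
So, when $Y_k>0$, the calculation in (5) also gives
$$\Pr(I_{k,\theta}=I)\le a_{k,\theta Y_k}(x_I).\tag{6}$$

Fix $j\in W$. We follow the probability that the random subset has more than $j$ elements, starting from $I_\Lambda$ and decreasing $k$.

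*Padding.* Couple $I_{k,0}$ with $I_{k+1}$ as above. If $|I_{k+1}|\le j<|I_{k,0}|$, then $I_{k+1}$ can be padded to size $j$ with samples from $T_k$. By (5),
$$\Pr(|I_{k,0}|>j)-\Pr(|I_{k+1}|>j)\le\sum_{|I|=j}a_k^+(x_I).\tag{7}$$

*Interpolation.* For $x_i\notin T_k$, let $p_i(\theta)=\Pr(i\in I_{k,\theta})$. Then $p_i'\le u_{k,i}(1-p_i)$. By independence,
$$\begin{aligned}\frac d{d\theta}\Pr(|I_{k,\theta}|>j)&=\sum_ip_i'\,\Pr(|I_{k,\theta}\setminus\{i\}|=j)\\&\le\sum_iu_{k,i}\Pr(i\notin I_{k,\theta},\ |I_{k,\theta}|=j)\\&\le Y_k\Pr(|I_{k,\theta}|=j).\end{aligned}$$
Integrate, substitute $y=\theta Y_k$ if $Y_k>0$, and use (6). Whenever $\theta Y_k\le M$, we obtain
$$\Pr(|I_{k,\theta}|>j)-\Pr(|I_{k,0}|>j)\le\int_0^M\sum_{|I|=j}a_{k,y}(x_I)\,dy.\tag{8}$$

*Telescoping.* Let $S_j$ be the sum of the right sides of (7) and (8) over $k=1,\dots,\Lambda-1$.

If all $Y_k\le M$, then (7) and (8) give $\Pr(|I_1|>j)\le S_j$. Also $\Pr(|I_1|\le j)\le a^{(0)}[D]$ by (5). Hence $a^{(0)}[D]+S_j\ge1$.

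Otherwise, take the largest $k$ with $Y_k>M$ and stop at $\theta=M/Y_k$. This gives $\Pr(|I_{k,\theta}|>j)\le S_j$. The parameters defining $I_{k,\theta}$ lie in $[0,\Psi]$ and sum to at least $M$. Since $1-e^{-u}\ge u/(1+u)$, the mean of $|I_{k,\theta}|$ is at least $M/(1+\Psi)=4m$. Its variance is at most its mean. Chebyshev's inequality gives $\Pr(|I_{k,\theta}|\le m)\le4/9$, so $S_j\ge1/2$.

In both cases $a^{(0)}[D]+S_j\ge1/2$. Averaging over $j\in W$ and using $|W|\ge\max(1,m/\Lambda)$ proves the lemma. ∎

**Lemma 5.** $\ \mathbb E_{b^n}\sum_Iz_0^{\,m-|I|}a(x_I)=O(\Lambda^5\ln\Lambda)\,\beta$.

*Proof.* Fix $k<\Lambda$. By (2), $q_k\le q_{k+1}$ on $H_{k+1}$. Lemmas 1 and 3 give
$$\mathbb E_{q_k^n}F_{k+1}\le\langle a_{k+1}\rangle_{q_k}\le\langle a_{k+1}\rangle_{q_{k+1}}=O(\Lambda^3\pi_k).$$
Since $F_{k,y}\le F_k+F_{k+1}$, Lemma 1 gives $\langle a_{k,y}\rangle_{q_k}=O(\Lambda^3\pi_k)$. Next,
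$$a_k^+[D]=\sum_Ia_{k+1}(x_I)\,2^{|\{i\notin I:\,x_i\in T_k\}|},$$
so $\langle a_k^+\rangle_{q_k}\le(1+\frac1{2n})^n\langle a_{k+1}\rangle_{q_k}$. As $M/m=O(\ln\Lambda)$, we conclude that
$$\langle a^{(k)}\rangle_{q_k}=O(\Lambda^4\ln\Lambda)\,\pi_k,\qquad \langle a^{(0)}\rangle_{q_1}=O(\Lambda^3\pi_1).$$

The weighting $a^{(k)}$ is supported in $H_k$. By (2), passing from $q_k$ to $b$ multiplies the expectation of a term of size $j$ by $z_k^j$. For $j\in W$,
$$z_0^{m-j}z_k^j=z_k^m\,e^{k(m-j)/m}\le e\,z_k^m .$$
For $k=1$ this holds for all $j\le m$, which covers $a^{(0)}$. Since $z_k^m\pi_k=\beta$, each of the $\Lambda$ summands of $a$ contributes $O(\Lambda^4\ln\Lambda)\beta$. ∎

*Proof of Theorem 2, part 2.* By (3) and Lemma 4, $g^n(a[D]<1/2)\le2(\Lambda-1)\alpha$. Apply Proposition 2 and Lemma 5. ∎

## 5. Computing the Optimal Error

### 5.1. Error Exponents

Here we take $\lambda_g=\lambda_b=1$. We begin with the limit considered by Zhang et al. (2019). The correct exponent per reported sample is $\ln r$.

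**Corollary 1.** *Let $r<\infty$ be the essential supremum of $L$ under $g$. For fixed $m$, we have $V\to r^{-m}$ as $n\to\infty$. Every limit point of $\mathrm{OPT}$ thus lies between $r^{-m}$ and $C(1+m\ln r)^7r^{-m}$.*

*Proof.* We have $q_r=g$ and $z(r)=1/r$, so $V\ge r^{-m}$. Fix $0<r'<r$ and let $H=\{L>r'\}$. For $\tau\ge r'$, we have $V_\tau\le z(r')^m$. If $g(H^c)=0$, then $z$ is constant below $r'$, and this bound holds for all $\tau$. Otherwise, for $\tau\le r'$,
$$q_\tau(H)\le\frac{b(H)}{z(r')}=\frac{r'b(H)}{r'b(H)+g(H^c)}<g(H).$$
Counting samples in $H$ then shows that $V_\tau\to0$ uniformly over $\tau\le r'$. Hence $\limsup V\le z(r')^m$. Let $r'\to r$ and apply Theorem 1. ∎

With bounded likelihood ratios, one formula covers every report size.

**Corollary 2.** *Suppose $|\ln L|\le K$ on $G$, for some $K>0$. Uniformly over $1\le m\le n$,*
$$-\ln\mathrm{OPT}=\inf_{\tau>0}\max_{0\le s\le1}\Big\{(1-s)\,m\ln\frac1{z(\tau)}-n\ln\int_G g^sq_\tau^{1-s}\Big\}+O_K(\ln 2n).$$

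*Proof.* Fix $\tau$, and write $z=z(\tau)$ and $q=q_\tau$. On $G^n$, let $S=\ln\big(g^n/(z^mq^n)\big)$. Let $s\in[0,1]$ minimize $\Phi(s)=\int_{G^n}(g^n)^s(z^mq^n)^{1-s}$. Under the product distribution proportional to this integrand,
$$V_\tau=\Phi(s)\,\mathbb E\min\big(e^{(1-s)S},e^{-sS}\big)\le\Phi(s).$$
Optimality gives $\mathbb ES=0$ if $0<s<1$, $\mathbb ES\ge0$ if $s=0$, and $\mathbb ES\le0$ if $s=1$. In each case the expectation above is at least $\mathbb Ee^{-|S-\mathbb ES|}$.

Now $S-\mathbb ES$ is a sum of $n$ centered i.i.d. terms bounded by $2K$. Let $\sigma\le2K\sqrt n$ be its standard deviation. If $\sigma\le20K$, Jensen's inequality gives $\mathbb Ee^{-|S-\mathbb ES|}\ge e^{-20K}$. Otherwise, by the Berry–Esseen theorem, the distribution function of $(S-\mathbb ES)/\sigma$ is within $2K/\sigma$ of the standard normal one. This yields $\Pr(|S-\mathbb ES|\le20K)\ge K/\sigma$. In both cases $V_\tau\ge\Phi(s)e^{-20K}/(2\sqrt n)$.

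Finally, taking $\tau=e^K$ shows $V\ge e^{-Km}$. So the factor in Theorem 1 is $O_K(n^7)$. ∎

### 5.2. Approximate vs. Exact Computation

**Corollary 3.** *Let $g,b$ be piecewise constant, given by rational masses on finitely many pieces, and let the losses be rational. In time polynomial in $n$ and the input length, one can compute $\hat V\in[V/e^2,V]$. This approximates $\mathrm{OPT}$ within $e^2$ times the factor in Theorem 1.*

*Proof.* By (1),
$$V_\tau=\mathbb E_{g^n}\min\Big(\lambda_g,\ \lambda_b\,z(\tau)^{m-n}\prod_i\frac1{\max(\tau,L(x_i))}\Big).$$
Let $L_-$ and $L_+$ be the smallest and largest finite values of $L$ on $G$. The function $V_\tau$ is constant below $L_-$ and nonincreasing above $L_+$. Multiplying $\tau$ by a number in $[1,1+1/n]$ changes $V_\tau$ by a factor of at most $e$. So we may search a geometric grid of ratio $1+1/n$ in $[L_-,L_+]$, which has polynomially many points.

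At each grid point, round every nonzero factor in the product down to an integer power of $1+1/n$. This loses at most another factor $e$. The exponents are polynomially bounded, so dynamic programming computes the distribution of their sum. ∎

Exact computation meets a well-known obstacle. Consider the smallest family of $m$-subsets of $[N]$ such that every $n$-subset contains a member. Let $\delta(n,m)$ be the limit, as $N\to\infty$, of its size divided by $\binom Nm$. Finding $\delta(n,m)$ is Turán's hypergraph problem, and even $\delta(4,3)$ is unknown (see Pikhurko et al., 2026).

**Proposition 3.** *Fix $2\le m<n$. In Example 1, let $\beta_r$ be the infimum of $p_b$ over policies with $p_g=1$. Then $r^m\beta_r\to\binom nm\delta(n,m)$ as $r\to\infty$.*

*Proof.* Given such a policy, let $\mathcal S$ be the set of reports in $G$ accepted with probability one. Among $N$ samples from $g$, almost surely every $n$ contain a member of $\mathcal S$. Taking expectations and letting $N\to\infty$ gives $g^m(\mathcal S)\ge\delta(n,m)$. Bad datasets with exactly $m$ samples in $G$ then give
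$$p_b\ge\binom nm r^{-m}(1-1/r)^{n-m}\,\delta(n,m).$$

Conversely, divide the labels into $N$ equal cells. Accept a report in $G$ if two of its samples share a cell, or if its cells form a member of a smallest family. Then $p_g=1$, and a union bound gives $p_b\le\binom nmr^{-m}(\delta(n,m)+o(1))$ as $N\to\infty$. ∎

## 6. Conclusion

For one good and one bad distribution, strategic selection reduces to ordinary testing with clipped likelihood ratios. The reduction holds for every instance and loses only polylogarithmic factors in the two error probabilities (Theorems 1 and 2). It yields error exponents and an efficient approximation of the optimal loss (Corollaries 1–3).

Several questions remain. The best power of the logarithm in Theorem 1 lies between $1$ and $7$. Our bounds say little when both error probabilities are constants. Corollary 3 computes the value, and we have not shown that the policy or the agent's best response can be evaluated efficiently. Finally, is there a comparable characterization with several bad distributions?

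## References

- Bahadur, R. R. and Ranga Rao, R. On deviations of the sample mean. *Annals of Mathematical Statistics*, 31(4):1015–1027, 1960.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Chaidos, P., Kiayias, A., Reyzin, L., and Zinovyev, A. Approximate lower bound arguments. In *EUROCRYPT*, 2024.
- Di Tillio, A., Ottaviani, M., and Sørensen, P. N. Strategic sample selection. *Econometrica*, 89(2):911–953, 2021.
- Fishman, M. J. and Hagerty, K. M. The optimal amount of discretion to allow in disclosure. *Quarterly Journal of Economics*, 105(2):427–444, 1990.
- Friedgut, E., Kahn, J., and Shikhelman, C. Thresholds and expectation-thresholds of monotone properties with small minterms. arXiv:1312.2432, 2013.
- Glazer, J. and Rubinstein, A. A study in the pragmatics of persuasion: a game theoretical approach. *Theoretical Economics*, 1:395–410, 2006.
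- Huber, P. J. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36(6):1753–1758, 1965.
- Pikhurko, O., Yang, J., and Zhu, X. Turán densities of hypergraph augmentations. arXiv:2610.11757, 2026.
- Schmidt, J. P., Siegel, A., and Srinivasan, A. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8(2):223–250, 1995.
- Talagrand, M. Are many small sets explicitly small? In *STOC*, pp. 13–36, 2010.
- Vallinayagam, S., Pensia, A., and Jog, V. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.
- Zhang, H., Cheng, Y., and Conitzer, V. When samples are strategically selected. In *ICML*, PMLR 97:7345–7353, 2019.

## Appendix: Proof of Lemma 2

We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $f$ is a square-integrable function of independent variables, and $f^{(i)}$ is obtained by resampling the $i$th one, then
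$$\operatorname{Var}f\le\sum_i\mathbb E\big(f-f^{(i)}\big)_+^2 .$$

If $p=0$, then $U$ is empty, because the largest possible sum has positive probability. Take $c=e^{-\Lambda}$ and $\psi=0$. If $p\ge1/2$, take $c=1$ and $\psi=0$. From now on $0<p<1/2$, so $N\ge1$. Put $A=\max(\Lambda,\ln(4/p))$.

**Choosing the tilt.** For $s\ge0$, let $\Phi=\mathbb E_\mu e^{sw}$, $h=e^{sw}/\Phi$ and $Q=h\mu$. The probability $Q^N(U)$ is continuous in $s$, equals $p$ at $s=0$, and tends to $1$. Take the least $s$ with $Q^N(U)=1/2$. This choice is measurable in $t$.

Let $Z=s\big(\sum_iw(x_i)-t\big)$ and $\Gamma=\mathbb E_{\mu^N}e^Z\ge p$. Then $U=\{Z\ge0\}$ and $\prod_ih(x_i)=e^Z/\Gamma$.

**Bounding the tilt.** Restricting the second expectation below to $U^c$ gives
$$\big(\mathbb E_\mu\sqrt h\big)^N=\mathbb E_{Q^N}\prod_ih(x_i)^{-1/2}\ge\tfrac12\sqrt\Gamma\ge\tfrac12\sqrt p .$$
Hence
$$\operatorname{Var}_\mu\sqrt h=1-\big(\mathbb E_\mu\sqrt h\big)^2\le-2\ln\mathbb E_\mu\sqrt h\le A/N.\tag{9}$$

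The maximum $h^*$ of $h$ is attained on $\{w=w^*\}$. If $N\le\Lambda$, this set has mass at least $1/(4\Lambda^2)$, so $h^*\le4\Lambda^2$. If $N>\Lambda$, it has mass at least $1/(4\Lambda N)$, so (9) gives $\sqrt{h^*}\le1+2\sqrt{\Lambda A}$. In both cases
$$h^*\le9\Lambda A.\tag{10}$$

**Bounding $\Gamma$.** We claim that
$$\Gamma\le2560\,\Lambda A^2p.\tag{11}$$
We may assume $p/\Gamma\le1/4$. Under $Q^N$, the function $f=(1-e^{-Z})_+$ has mean $1/2-p/\Gamma\ge1/4$ and vanishes with probability at least $1/2$. So $\operatorname{Var}f\ge1/32$.

Replace $x_i$ by $x'$, and put $\Delta=(h(x_i)/h(x')-1)_+$. Outside $U$, we have $(f-f^{(i)})_+=0$. On $U$, the inequality $f^{(i)}\ge1-e^{-Z}h(x_i)/h(x')$ gives $(f-f^{(i)})_+\le\min(1,e^{-Z}\Delta)$. Since $e^{-Z}\le1$ there,
$$\big(f-f^{(i)}\big)_+^2\le e^{-Z}\min(\Delta,\Delta^2)\le\frac{2e^{-Z}\Delta^2}{1+\Delta}\le8e^{-Z}\,\frac{\big(\sqrt{h(x_i)}-\sqrt{h(x')}\big)^2}{h(x')}.$$
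Let $\chi(x)=\mathbb E_{x'\sim\mu}\big(\sqrt{h(x)}-\sqrt{h(x')}\big)^2$. Averaging over $x'\sim Q$ and applying Efron–Stein, we obtain
$$\frac1{32}\le8\,\mathbb E_{Q^N}\Big[e^{-Z}\mathbf 1_U\sum_i\chi(x_i)\Big]=\frac{8p}\Gamma\,\mathbb E_{\mu^N}\Big[\sum_i\chi(x_i)\,\Big|\,U\Big].$$

We have $0\le\chi\le h^*$, and $\mathbb E_\mu\chi\le2A/N$ by (9). Jensen's inequality, together with $e^u\le1+2u$ on $[0,1]$, gives
$$\mathbb E_{\mu^N}\Big[\sum_i\chi(x_i)\,\Big|\,U\Big]\le h^*\ln\frac{\big(\mathbb E_\mu e^{\chi/h^*}\big)^N}{p}\le4A+h^*A\le10\Lambda A^2 .$$
This proves (11).

**Constructing $c$ and $\psi$.** Let $\gamma=(\Lambda-1)/A\le1-1/\Lambda$ and $\tilde h=\max(h^\gamma,1/\Lambda)$. Both terms in this maximum are at most $1-\gamma+\gamma h$. So $\mathbb E_\mu\tilde h\le1$, and $\tilde h\le9\Lambda^2$ by (10).

Set
$$d=\max\big(0,\ln(\Phi^\gamma/\Lambda)\big),\qquad \psi=(\gamma sw-d)_+,\qquad h_0=\Phi^{-\gamma}e^d\ge1/\Lambda .$$
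Then $\tilde h=h_0e^\psi$, so $\psi\le\ln(9\Lambda^3)=\Psi$. With $c=\Gamma^\gamma h_0^N$,
$$c\,e^{\sum_i\psi(x_i)}=\Gamma^\gamma\prod_i\tilde h(x_i)\ge e^{\gamma Z}.$$
The left side is therefore at least $1$ on $U$, and its mean under $\mu^N$ is at most $\Gamma^\gamma$.

Since $(\ln x)/x$ decreases for $x\ge3$, we have $A^\gamma\le A^{\Lambda/A}\le\Lambda$. By (11), $\Gamma^\gamma\le2560\Lambda^3p^\gamma$. If $A=\Lambda$, then $p\ge e^{-\Lambda}$, so $p^\gamma\le ep$. Otherwise $p=4e^{-A}$, so $p^\gamma\le4e^{1-\Lambda}$. This gives the required bound on the mean.

Finally, if $c>1$, replace $(c,\psi)$ by $(1,0)$. This keeps the bound on $U$ and lowers the mean. ∎
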